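# Feature Selection in Stochastic Linear Bandits at the Cost of Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $K$-action contextual bandits whose mean reward is linear in one of $M$ given $d$-dimensional feature maps. Moradipari et al. (2022) bound the regret of this problem by $\widetilde O(\sqrt{KdT\log M})$. We give a polynomial-time algorithm with regret $\widetilde O\big(\sqrt{(d+K\sqrt d)\,T\log M}+d^{3/2}\log M\big)$ on every context sequence that does not react to the learner. No diversity, eigenvalue or gap condition is needed. For $M\ge K$ and long horizons, a lower bound with i.i.d. contexts shows that the factor $d+K\sqrt d$ is optimal up to logarithms. The restriction on the contexts is necessary: if they may react to the learner, then $K$ feature maps already force regret $\Omega(\sqrt{KdT})$.

## 1 Introduction

In a contextual bandit, a learner repeatedly sees a context, picks one of $K$ actions, and observes only the reward of that action. Suppose the mean reward is linear in a known $d$-dimensional feature map and the contexts are fixed in advance. Then the optimal regret over $T$ rounds is $\widetilde\Theta(\sqrt{dT})$, and $K$ enters only through logarithms (Auer, 2002; Chu et al., 2011).

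In *feature selection*, the learner instead has $M$ candidate feature maps (models), of which at least one is correct. The FS-SCB algorithm of Moradipari et al. (2022, Theorem 3.2) aggregates $M$ regressions and passes the result to SquareCB (Foster & Rakhlin, 2020). Its regret is $\widetilde O(\sqrt{KdT\log M})$. Standard tools sharpen this to $\widetilde O(\sqrt{KT(d+\log M)})$, but the product $Kd$ remains in every general bound we know of for $M\ge K$.

We determine when this product is necessary. The table gives the regret for $M\ge K$ and long horizons, omitting all logarithms.

| Contexts | Earlier upper bound | Minimax rate (this paper) |
|---|---|---|
| i.i.d., or arbitrary and fixed in advance | $\sqrt{KdT}$ | $\sqrt{(d+K\sqrt d)\,T}$ |
| chosen in reaction to the learner | $\sqrt{KdT}$ | $\sqrt{KdT}$ |

The gain in the first row is a factor of $\min\{\sqrt K,d^{1/4}\}$. When $K\le\sqrt d$, our bound matches, up to logarithms, the optimal regret of a learner who is told the correct model.

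The improvement comes from separating two tasks. Learning a linear model to accuracy $\varepsilon$ takes about $d/\varepsilon^2$ samples, but detecting that it is wrong by $\varepsilon$ takes only about $\sqrt d/\varepsilon^2$. A reduction to regression pays the factor $K$ on both tasks. Our algorithm pays it only on the second.

## 2 Problem Formulation

We define the problem and the two kinds of environment, and then recall a regression oracle that serves as a subroutine.

### 2.1 Feature Selection Setting

Let $K,M\ge2$. The learner knows maps $\phi^1,\dots,\phi^M:\mathcal X\times[K]\to\mathbb R^d$. In round $t\in[T]$ it sees $x_t$, plays $a_t\in[K]$, and receives $y_t=f_t(a_t)+\eta_t$. Here $f_t(a)=\langle\phi^{i_*}(x_t,a),\theta_*\rangle$ for an unknown *true model* $i_*$ and an unknown $\theta_*$. The regret is
$$\mathcal R(T)=\sum_{t=1}^T\Big(\max_af_t(a)-f_t(a_t)\Big).$$

**Assumption 2.1.** For known $L,S,G,R>0$, we have $\|\phi^i(x,a)\|\le L$, $\|\theta_*\|\le S$ and $|f_t(a)|\le G$. The noise is conditionally zero-mean and $R$-sub-Gaussian.

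The environment is *oblivious* if the contexts and the reward distribution of every round-action pair are fixed before play, and the rewards are drawn independently. These distributions are unknown and may have different variances. Conditioning on the contexts shows that this covers i.i.d. contexts. The environment is *adaptive* if $x_t$ may depend on earlier actions and rewards.

For upper bounds at confidence $\delta\in(0,1)$, we measure rewards and $S$ in units of $G+R\sqrt{2\log(4T/\delta)}$. By Lemma C.1, we may then assume $|y_t|\le1$ and $|f_t(a)|\le 1$, at a cost of $\delta/2$ in probability. Put
$$\delta_0=\frac{\delta}{20KT},\qquad \Lambda=\log\frac{1+LS}{\delta_0}.$$
The symbol $\lesssim$ hides universal constants. The symbol $\widetilde O$ hides powers of $\Lambda$, and never any dependence on $M$.

### 2.2 Regression Oracle

The oracle `SqAlg` runs one Vovk–Azoury–Warmuth forecaster per model, with regularization $S^{-2}$. It clips their predictions to $[-1,1]$ and averages them by exponential weights with rate $1/8$. On any sequence of at most $T$ examples with labels in $[-1,1]$, its cumulative square loss exceeds that of $f$ by at most
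$$1+d\log(1+TL^2S^2)+8\log M\ \lesssim\ d\Lambda+\log M \tag{1}$$
(Cesa-Bianchi & Lugosi, 2006, Theorems 3.2 and 11.8). By Theorem 1 of Foster & Rakhlin (2020) and Azuma's inequality, SquareCB with this oracle satisfies, with probability at least $1-\delta$,
$$\mathcal R(T)\lesssim\sqrt{KT(d\Lambda+\log M)}. \tag{2}$$
This holds even in adaptive environments. We regard (2) as known and use it as our benchmark.

## 3 Feature Selection Algorithm

Our algorithm, *feature selection by halving and testing* (FS-HT), eliminates actions at a sequence of accuracy levels. Within a level, the surviving actions pass through a chain of estimators. Each estimator predicts the rewards of the half it knows best and hands the rest on. The next estimator has half as many actions, so it can sample each of them twice as often.

The parameters are
$$\bar n=\lceil\log_2(M/\delta_0)\rceil,\qquad r=\sqrt d+\bar n,\qquad D=\bar n\Lambda^3(d+Kr).$$
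We assume $T>D$, since otherwise any policy has regret at most $2\sqrt{DT}$. Let $\bar m=\lceil\frac12\log_2(T/D)\rceil$ and $\varepsilon=2^{-\bar m}$. Level $m\in\{0,\dots,\bar m\}$ has accuracy $\Delta_m=2^{-m}$ and sampling rate $\rho_m=\varepsilon/\Delta_m\le1$.

> **Algorithm 1: FS-HT.** Keep a separate estimator $\mathrm{Est}(k,\rho_m)$ for each level $m$ and each $k\in\{K,\lfloor K/2\rfloor,\lfloor K/4\rfloor,\dots,1\}$. In round $t$, set $\mathcal A=[K]$ and do the following for $m=0,\dots,\bar m$.
>
> 1. Set $\mathcal B=\mathcal A$.
> 2. For $k=K,\lfloor K/2\rfloor,\dots,1$, call $\mathrm{Est}(k,\rho_m)$ on $\mathcal B$. If it plays an action, the round ends and no other estimator sees the reward. Otherwise it returns estimates $\hat f(a)$ for all but at most $\lfloor k/2\rfloor$ actions. Remove the estimated actions from $\mathcal B$.
> 3. Replace $\mathcal A$ by $\{a\in\mathcal A:\hat f(a)\ge\max_{a'\in\mathcal A}\hat f(a')-\Delta_m\}$.
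>
> If no estimator has played, play any action in $\mathcal A$ and discard its reward.

We now describe $\mathrm{Est}(k,\rho)$. Let $\mathcal B_t$ be its input in round $t$, with $\mathcal B_t=\emptyset$ if it is not called. A *pair* is $u=(t,a)$ with $a\in\mathcal B_t$. We write $u\in t$ for the pairs of round $t$, and $f_u=f_t(a)$.

**Sampling.** The estimator plays each action of $\mathcal B_t$ with probability $p=\rho/k$, and plays nothing with the remaining probability. It sets $Y_u=y_t/p$ if it played $u$, and $Y_u=0$ otherwise. It also feeds its own plays to a private copy of `SqAlg`, which is never restarted. Let $\tilde f_u$ be the prediction of this copy for $u\in t$, made before sampling in round $t$.

**Capped regression.** Time is divided into *phases*, and all regressions and tests below restart with each phase. Fix a model $i$ and a cap $\kappa>0$. Write $\phi_u=\phi^i(x_t,a)$ and $\nu=d^{-1/2}$. Starting from $V=S^{-2}I$, define for $u\in t$
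$$h_u=\phi_u^\top V_t^{-1}\phi_u,\qquad H_t=\sum_{u\in t}\min\{h_u,\kappa\},$$
$$\omega_u=\min\{1,\kappa/h_u\}\min\{1,\nu/H_t\},\qquad V_{t+1}=V_t+\sum_{u\in t}\omega_u\phi_u\phi_u^\top,$$
where division by zero gives $\infty$. Call $u$ *regular* if $\omega_u=1$. Define the matrix $W=W^{i,\kappa}$ by
$$W_{uv}=\omega_v\,\phi_u^\top V_t^{-1}\phi_v$$
if $u\in t$ is regular and $v$ lies in an earlier round of the phase, and $W_{uv}=0$ otherwise. For regular $u$, the number $(WY)_u$ is a weighted ridge prediction of $f_u$. The matrix $V_t$ includes all pairs, played or not.

**Tests.** For $i,j\in[M]$ and $n\in[\bar n]$, the test $(i,j,n)$ lets model $j$ challenge model $i$ at confidence level $n$. It uses
$$W=W^{i,p},\qquad W'=W^{j,\kappa_n},\qquad \kappa_n=pr/n\ge p.$$
At the end of round $t$, index all vectors and matrices by the pairs of the phase so far. Let $\Pi$ be the coordinate projection onto the pairs that are regular for both regressions. Put
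$$B=\Pi(I-W),\qquad B'=\Pi(I-W'),\qquad A=B^\top B-B'^\top B'.$$
The noiseless errors of the two regressions are $\ell=\|Bf\|^2$ and $\ell'=\|B'f\|^2$. We estimate $\ell-\ell'=f^\top Af$ by
$$Q=Y^\top AY-(Y-\tilde f)^\top A^\circ(Y-\tilde f),$$
where $A^\circ$ keeps only the entries of $A$ whose two pairs lie in the same round. The second term removes the bias due to the unknown variance of $Y$.

Let $b=c_1\Lambda r$ and $\Gamma_n=c_2n\Lambda^2r/p$, with universal constants $c_1,c_2$ chosen in Appendix A.2. The test *fires* if
$$\|WY\|_\infty>b,\qquad\text{or}\qquad \big(\|W'Y\|_\infty\le b\ \text{ and }\ Q>\Gamma_n\big).$$

**Phases.** Each phase has a distribution $q$ on $[M]$, which is uniform in the first phase. Let $n_{ij}(t)$ be the largest $n$ for which $(i,j,n)$ has fired in this phase by the end of round $t$, or $0$ if there is none. Model $i$ is *rejected* at time
$$\tau_i=\min\Big\{t:\sum_jq(j)\big(2^{n_{ij}(t)}-1\big)\ge\tfrac14\Big\},\qquad \min\emptyset=\infty.$$

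> **Algorithm 2: $\mathrm{Est}(k,\rho)$ in round $t$.**
>
> 1. If a phase begins, draw its *incumbent* $\iota\sim q$.
> 2. Using model $\iota$ with cap $p$, set aside the $\lfloor k/2\rfloor$ pairs of this round with the largest $h_u$ (all pairs, if there are fewer). The others are *resolved*, with estimates $\hat f_u=(W^{\iota,p}Y)_u$.
> 3. Sample as described above. If no action is played, report the estimates.
> 4. Update all tests. If $t=\tau_\iota$, end the phase and give the next one the distribution
> $$q^{\rm new}(j)=\frac{q(j)}Z\Big(\mathbf 1\{\tau_j>t\}+2^{n_{\iota j}(t-1)}-1\Big), \tag{3}$$
> where $Z$ normalizes. If $Z=0$, use the uniform distribution.

**Remark 3.1 (Computation).** There are $O(\Lambda^2)$ estimators, each with $M^2\bar n$ tests, and each test evaluates an explicit quadratic form. The running time is therefore polynomial in $M,K,d,T$ and $\Lambda$.

### 3.1 Regret Analysis of FS-HT

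We give the main result and the lemmas behind it. Complete proofs are in Appendix A.

**Theorem 3.2.** *Let Assumption 2.1 hold and let the environment be oblivious. Run FS-HT if $\log M\le\sqrt d$, and SquareCB with `SqAlg` otherwise. With probability at least $1-\delta$,*
$$\mathcal R(T)=\widetilde O\Big(\sqrt{(d+K\sqrt d)\,T\log M}+d^{3/2}\log M\Big).$$

The first term dominates once $T\ge d^2\log M$.

***Proof Sketch.*** There are two steps.

**Step 1.** We bound the error of a single estimator. Its inputs depend only on the estimators that precede it in Algorithm 1, so we can treat them as fixed. We begin with deterministic properties of the regressions.

**Lemma 3.3.** *Let $\bar d=2d\log(1+KTL^2S^2)\lesssim d\Lambda$. For every model, cap $\kappa$, and initial segment of a phase:*

*(a) $\sum_t\min\{H_t,\nu\}\le\bar d$.*

*(b) For regular $u$, we have $\sum_vW_{uv}^2\le h_u\le\kappa$ and $|W_{uv}|\le\sqrt{\kappa h_u}$.*

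*(c) The numbers $c_v=\sum_uW_{uv}^2$ satisfy $c_v\le2\kappa$, $\ \sum_{v\in t}c_v\le2\nu$, and $\sum_vc_v\le2\bar d$.*

*(d) For every vector $z$,*
$$\sum_{u\text{ regular}}(z-Wz)_u^2\le2\min_\theta\Big\{S^{-2}\|\theta\|^2+\sum_u\big(z_u-\langle\phi_u,\theta\rangle\big)^2\Big\}.$$

Put $g=f-\tilde f$. Let $\mathcal G$ be the event that, summing over all pairs of all phases,
$$\sum_ug_u^2\le c_3(d\Lambda+\log M)/p. \tag{4}$$
For a suitable universal $c_3$, it has probability at least $1-\delta_0$. On this event the tests detect errors of order $\sqrt d/p$, up to logarithms.

**Lemma 3.4.** *Condition on the history at the start of a phase, and continue a test $(i,j,n)$ up to round $T$. There is an event $\mathcal F_{ijn}$ of probability at most $4^{-n}\delta_0/T$ such that, on $\mathcal G\setminus\mathcal F_{ijn}$:*

*(a) If $i=i_*$, the test never fires.*

*(b) If $j=i_*$ and the test has not fired by the end of round $t$, then $\ell\le4\Gamma_n$ at that time.*

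A long-lasting error of the incumbent makes the true model's tests fire at a high level. Update (3) then raises the weight of the true model, which cannot exceed one. As a result, $\log M$ is paid only once over all phases.

**Lemma 3.5.** *With probability at least $1-7\delta_0$, there are integers $n_\alpha\in[\bar n]$, one for each phase $\alpha$, with the following properties. Their sum is at most $4\bar n$. Just before the last round of phase $\alpha$, the test $(\iota,i_*,n_\alpha)$ has $\ell\le4\Gamma_{n_\alpha}$.*

This controls the bias of the estimates. The halving rule controls their variance, with no factor of $k$.

**Lemma 3.6.** *With probability at least $1-8\delta_0$, there is a set $\mathcal E$ of rounds such that*
$$|\mathcal E|\lesssim\frac D\rho+\bar n\Lambda d^{3/2},\qquad \sum_{t\notin\mathcal E}\ \max_{u\in t\text{ resolved}}(\hat f_u-f_u)^2\lesssim\frac D\rho,$$
*where an empty maximum is zero.*

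**Step 2.** We convert estimation error into regret.

**Lemma 3.7.** *With probability at least $1-\delta/2$, FS-HT satisfies $\mathcal R(T)\lesssim\Lambda^2\sqrt{DT}+\bar n\Lambda^3d^{3/2}$.*

Substituting the value of $D$ gives the theorem (Appendix A.6).

### 3.2 Related Work (Upper Bound)

The closest results are Theorem 3.2 of Moradipari et al. (2022) and its refinement (2). Concatenating the feature maps and running SupLinUCB (Chu et al., 2011) gives $\widetilde O(\sqrt{MdT})$. For $M\ge K$, all three bounds are at least $\sqrt{KdT}$. The ALEXP algorithm of Kassraie et al. (2023) allows infinite action sets and has polylogarithmic dependence on $M$. However, it needs a well-conditioned exploration distribution, and its bound has a $T^{3/4}$ term.

That the loss of a linear model can be estimated from about $\sqrt d$ samples is known in statistics; see Kong & Valiant (2018). Foster et al. (2019) brought this idea to bandit model selection. They consider nested classes with i.i.d. contexts and an eigenvalue condition, and obtain rates of order $T^{2/3}$ or $T^{3/4}$. Our tests rest on the same idea, adapted to arbitrary context sequences and non-nested models.

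Several other ingredients have precedents. Elimination levels with separate data are due to Auer (2002), and sampling at a rate inverse to the gap goes back to Abe & Long (1999). He et al. (2022) down-weight uncertain points in ridge regression to resist corruption. Drawing a random incumbent is a form of the classical randomized halving argument. Our range check on $\|WY\|_\infty$ plays a role similar to the admissible experts of Moradipari et al.

## 4 Lower Bounds

Let $J=\min\{K,M\}$. Our lower bounds share one family of models. A context is a tuple $x=(z^1,\dots,z^J)$ of unit vectors in $\mathbb R^d$, and
$$\phi^i(x,a)=z^i\,\mathbf 1\{a=i\},\qquad i\in[J].$$
Any further models are copies of these. Thus model $i$ says that only action $i$ has a nonzero mean. The noise is $\mathcal N(0,1)$.

### 4.1 Regret of an Arbitrary Algorithm

**Theorem 4.1.** *There are universal $c,C>0$ such that the following holds for $d\ge2$, $T\ge CJd^2$, and every algorithm. Both instances below satisfy Assumption 2.1 with $L=S=G=R=1$.*

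*(a) Some instance with i.i.d. contexts has*
$$\mathbb E\,\mathcal R(T)\ge c\sqrt{\big(d+J\sqrt{d/\log J}\,\big)\,T}.$$

*(b) Some adaptive instance has $\mathbb E\,\mathcal R(T)\ge c\sqrt{JdT}$.*

***Proof Sketch.*** Draw $\theta_*$ from $\mathcal N(0,\sigma^2I)$. With random contexts, the action that carries the signal looks like noise until it has been played about $\sqrt d/\sigma^2$ times. An adaptive environment can keep each feature orthogonal to the current posterior mean, which hides the signal for about $d/\sigma^2$ plays. In both cases the learner has to search among $J$ actions. Appendix B gives the full proof.

Suppose $M\ge K$ and $T\ge Cd^2(K+\log M)$. Then part (a) matches Theorem 3.2 up to $\sqrt{\log M}$ and powers of $\Lambda$. Part (b) matches (2) up to powers of $\Lambda$ whenever $\log M\le d$. In particular, Theorem 3.2 cannot be extended to adaptive environments.

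### 4.2 Related Work (Lower Bounds)

The term $\sqrt{dT}$ is classical (Chu et al., 2011), and we include its short proof for completeness. For a single known feature map and adaptive contexts, Jin (2026) shows that the minimax regret is $\widetilde\Theta(K^{1/4}\sqrt{dT})$ when $K\le d$ and $T\ge d^2$. That lower bound also steers the contexts by a Gaussian posterior, using a trace bound on its precision. Theorem 4.1(b) shows that uncertainty among $K$ feature maps raises the factor $K^{1/4}$ to $\sqrt K$.

## 5 Conclusions

For $M\ge K$ and long horizons, we determined the minimax regret of feature selection up to logarithmic factors. It is $\sqrt{(d+K\sqrt d)T}$ for oblivious contexts and $\sqrt{KdT}$ for adaptive ones, and polynomial-time algorithms attain both rates. We have not settled the exact power of $\log M$ in the oblivious case, or the rate when $M$ is much smaller than $K$.

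## A Proofs of Section 3

We first set up the probability space used in Step 1.

**Independence.** Give each estimator its own random coins and its own independent table of rewards for all $(t,a)$. At most one estimator plays in a round and the environment is oblivious, so this does not change the law of the interaction. By induction along the order of calls in Algorithm 1, the whole input sequence of an estimator is a function of the coins and tables of the preceding estimators. We condition on these.

The sets $\mathcal B_t$ are now deterministic. The round blocks $\zeta_t$ of $\zeta=Y-f$ are independent and centered. Since $|y_t|\le1$ and $kp\le1$,
$$\mathbb E\langle z,\zeta_t\rangle^2\le\|z\|^2/p\quad\text{for all }z,\qquad\|\zeta_t\|_1\le2/p. \tag{5}$$
Neither $Y$ nor $\tilde f$ depends on the incumbents or on the phase boundaries. Phases end at stopping times. Hence, given the history at the start of a phase, the later blocks keep their joint law and are independent of the new incumbent. Under the same conditioning, all matrices $W$ and $\Pi$ of that phase, continued up to round $T$, are deterministic.

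Let $z$ have predictable blocks, with $\|z\|\le\beta_2$ and $\|z\|_\infty\le\beta_\infty$ surely. By (5) and Lemma C.2, with probability at least $1-2e^{-w}$,
$$|\langle z,\zeta\rangle|\lesssim\beta_2\sqrt{w/p}+\beta_\infty w/p. \tag{6}$$

**The event $\mathcal G$.** Let $X_t=(\tilde f_u-y_t)^2-(f_u-y_t)^2$ if the estimator plays $u$ in round $t$, and $X_t=0$ if it does not play. Given the past, $X_t$ has mean $\chi_t=p\sum_{u\in t}g_u^2$ and second moment at most $16\chi_t$. Also $|X_t|\le4$. The inequality $e^{-s}\le1-s+s^2$ for $|s|\le1$ bounds the conditional mean of $e^{-X_t/32}$ by $e^{-\chi_t/64}$. By Markov's inequality, with probability at least $1-\delta_0$,
$$\sum_t\chi_t\le2\sum_tX_t+64\log(1/\delta_0).$$
Together with (1), this gives (4).

### A.1 Proof of Lemma 3.3

Let $\Phi_t$ have rows $\sqrt{\omega_u}\,\phi_u^\top$ for $u\in t$, and let $N_t=I+\Phi_tV_t^{-1}\Phi_t^\top$. The definition of the weights gives
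$$\omega_uh_u\le\kappa,\qquad \operatorname{tr}(N_t-I)=\sum_{u\in t}\omega_uh_u=\min\{H_t,\nu\}\le1. \tag{7}$$
In particular, $N_t\preceq2I$.

(a) We have
$$\frac{\det V_{t+1}}{\det V_t}=\det N_t\ge1+\min\{H_t,\nu\}\ge e^{\min\{H_t,\nu\}/2}.$$
Multiply over $t$ and use $V_t\preceq(S^{-2}+KTL^2)I$.

(b) Let $u\in t$ be regular, so that $h_u\le\kappa$. The first claim follows from $\sum_v\omega_v^2\phi_v\phi_v^\top\preceq V_t$, where the sum is over earlier rounds. Since $V_t$ increases with $t$, Cauchy–Schwarz gives $|W_{uv}|\le\omega_v\sqrt{h_uh_v}\le\sqrt{\kappa h_u}$.

(c) By the Woodbury identity,
$$V_t^{-1}-V_{t+1}^{-1}=V_t^{-1}\Phi_t^\top N_t^{-1}\Phi_tV_t^{-1}\succeq\tfrac12V_t^{-1}\Phi_t^\top\Phi_tV_t^{-1}.$$
Regular pairs have weight one. So for $v\in s$, telescoping gives
$$c_v\le\omega_v^2\sum_{t>s}\|\Phi_tV_t^{-1}\phi_v\|^2\le2\omega_v^2\,\phi_v^\top V_{s+1}^{-1}\phi_v\le2\omega_vh_v.$$
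Now apply (7) and part (a).

(d) Let $\Psi_t(\theta)=S^{-2}\|\theta\|^2+\sum_v\omega_v(z_v-\langle\phi_v,\theta\rangle)^2$, with the sum over the rounds of the phase before $t$. If $\theta_t$ is its minimizer, then $\Psi_t(\theta)=\min\Psi_t+\|\theta-\theta_t\|_{V_t}^2$. Let $\xi_t$ have entries $\sqrt{\omega_u}(z_u-\langle\phi_u,\theta_t\rangle)$ for $u\in t$. Then
$$\min\Psi_{t+1}-\min\Psi_t=\min_\vartheta\big\{\|\vartheta\|_{V_t}^2+\|\xi_t-\Phi_t\vartheta\|^2\big\}=\xi_t^\top N_t^{-1}\xi_t\ge\tfrac12\|\xi_t\|^2.$$
At a regular $u$, the entry of $\xi_t$ equals $(z-Wz)_u$. Sum over $t$ and use $\omega_u\le1$. ∎

### A.2 Proof of Lemma 3.4

Write $\kappa=\kappa_n$, which bounds both caps. Let $w=\log(C_04^nKT^2/\delta_0)$ for a large universal $C_0$. Then
$$w\lesssim n\Lambda,\qquad w\kappa/p\lesssim\Lambda r,\qquad\sqrt{\bar d}\lesssim\Lambda r. \tag{8}$$
We will use $O(KT)$ deviation bounds, each failing with probability $O(e^{-w})$. Let $\mathcal F_{ijn}$ be the union of their failure events. Its probability is at most $4^{-n}\delta_0/T$. We work on $\mathcal G\setminus\mathcal F_{ijn}$.

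**Range checks.** By (6), (8) and Lemma 3.3(b), every entry of $W\zeta$ and $W'\zeta$ is $O(\Lambda r)$ in absolute value. Choose $c_1\ge6$ so that these entries are at most $b/2$ in absolute value.

For a regression that uses the true model, Lemma 3.3(d) with $z=f$ and $\theta=\theta_*$ bounds the total squared noiseless error on regular pairs by $2$. Its noiseless predictions are thus at most $1+\sqrt2\le b/2$ in absolute value. So it always passes its range check.

Call a round $t$ *tame* if $\|Wf\|_\infty$ and $\|W'f\|_\infty$ are at most $3b/2$ at the end of that round. This is a deterministic property. Every round in which both range checks pass is tame.

**Bounds on $A$.** Fix a tame round. Lemma 3.3(d) with $\theta=0$ gives $\|B\|_{\rm op},\|B'\|_{\rm op}\le\sqrt2$. We have
$$B^\top B-\Pi=-W^\top\Pi-B^\top W=-W^\top\Pi-\Pi W+W^\top\Pi W,$$
and likewise for $B'$. The term $\Pi$ cancels in $A$. By Lemma 3.3(b,c), the first expression yields the first two bounds below, and the second expression yields the third:
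$$\|A\|_F^2\lesssim\bar d,\qquad\max_v\|A_{\cdot v}\|^2\lesssim\kappa,\qquad\max_{u,v}|A_{uv}|\lesssim\kappa. \tag{9}$$
The matrices $W$ and $W'$ vanish within rounds. Hence each block of $A^\circ$ is a difference of two positive semidefinite matrices of trace at most $2\nu$, and $\|A^\circ\|_{\rm op}\le2\nu$.

Finally, $B^\top Bf=Bf-W^\top Bf$, and likewise for $B'$. The operator norm bounds, tameness and Lemma 3.3(c) give
$$\|Af\|^2\le4(\ell+\ell'),\qquad\|Af\|_\infty\lesssim b+\sqrt{\kappa(\ell+\ell')}. \tag{10}$$

**Deviation of $Q$.** Substituting $Y=f+\zeta$ and $Y-\tilde f=g+\zeta$ gives
$$Q-(\ell-\ell')=2\zeta^\top Af+\zeta^\top(A-A^\circ)\zeta-2\zeta^\top A^\circ g-g^\top A^\circ g.$$
We bound the four terms in turn, using (8) each time.

1. By (6) and (10),
$$|2\zeta^\top Af|\lesssim\sqrt{w(\ell+\ell')/p}+\frac wp\Big(b+\sqrt{\kappa(\ell+\ell')}\Big).$$
The AM–GM inequality then gives $|2\zeta^\top Af|\le\frac12(\ell+\ell')+O(w\Lambda r/p)$.

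2. The second term is the canonical U-statistic $\sum_{s<s'}2\zeta_s^\top A_{ss'}\zeta_{s'}$, where $A_{ss'}$ denotes a round block. By (5) and (9), its parameters in Lemma C.3 satisfy
$$\mathsf A\lesssim\frac{\kappa}{p^2},\qquad\mathsf B^2\lesssim\frac1p\Big(\frac2p\max_v\|A_{\cdot v}\|\Big)^2\lesssim\frac\kappa{p^3},\qquad\mathsf C^2\lesssim\frac{\|A\|_F^2}{p^2}\lesssim\frac{\bar d}{p^2}.$$
Its absolute value is therefore $\lesssim\frac wp\big(\sqrt{\bar d}+\sqrt{w\kappa/p}+w\kappa/p\big)\lesssim w\Lambda r/p$.

3. The blocks of $A^\circ g$ are predictable, and each block of $g$ has norm at most $2\sqrt k$. By (9), $\|A^\circ g\|^2\lesssim k\bar d\le\bar d/p$ and $\|A^\circ g\|_\infty\lesssim\sqrt{k\kappa}\le\sqrt r$. So (6) gives $|\zeta^\top A^\circ g|\lesssim w\Lambda r/p$.

4. On $\mathcal G$, we have $|g^\top A^\circ g|\le2\nu\|g\|^2\lesssim\Lambda r/p$.

For a large enough $c_2$, we conclude that $\Gamma_n\ge6$ and that in every tame round
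$$|Q-(\ell-\ell')|\le\tfrac12(\ell+\ell')+\tfrac12\Gamma_n. \tag{11}$$

**Conclusion.** Suppose $i=i_*$. Then the first range check passes and $\ell\le2$. If the second check also passes, the round is tame, and (11) gives $Q\le3+\Gamma_n/2\le\Gamma_n$. So the test never fires.

Suppose $j=i_*$ and the test has not fired. Then both checks pass, $Q\le\Gamma_n$ and $\ell'\le2$. By (11), $\ell/2\le Q+3+\Gamma_n/2\le2\Gamma_n$. ∎

### A.3 Proof of Lemma 3.5

There are at most $T$ phases. In addition to $\mathcal G$, we use three events.

*The true model is never rejected.* On $\mathcal G$, Lemma 3.4(a) gives, for all $t$,
$$\sum_jq(j)\big(2^{n_{i_*j}(t)}-1\big)\le\sum_jq(j)\sum_n2^n\,\mathbf 1\{\mathcal F_{i_*jn}\}.$$
The right side has conditional mean at most $\delta_0/T$. By Markov's inequality, it is below $1/4$ in every phase, except with probability $4\delta_0$.

*The true model's challenges are accurate.* Except with probability $\delta_0$, no event $\mathcal F_{\iota i_*n}$ occurs in any phase.

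*The normalizers shrink.* Let $Z_\alpha$ be the normalizer in (3) for phase $\alpha$. Set $Z_\alpha=0$ if that phase does not exist or does not end by rejection. The incumbent was not rejected before the last round, so
$$Z_\alpha\le\sum_jq(j)\mathbf 1\{\tau_j>\tau_\iota\}+\tfrac14.$$
Define all the $\tau_j$ by continuing the tests up to round $T$. Given the history at the start of the phase, they are independent of $\iota\sim q$. By symmetry, $\sum_{i,j}q(i)q(j)\mathbf 1\{\tau_j>\tau_i\}\le1/2$. Hence $Z_\alpha$ has conditional mean at most $3/4$. By the maximal inequality for nonnegative supermartingales, except with probability $\delta_0$,
$$Z_1\cdots Z_\alpha\le(3/4)^\alpha/\delta_0\quad\text{for all }\alpha.$$

These events and $\mathcal G$ hold together with probability at least $1-7\delta_0$. Assume they do. Let $t_\alpha$ be the last round of phase $\alpha$, let $q_\alpha$ be its distribution, and put $n_\alpha=1+n_{\iota i_*}(t_\alpha-1)$. Update (3) multiplies the weight of $i_*$ by $2^{n_\alpha-1}/Z_\alpha$. Therefore
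$$1\ge q_\alpha(i_*)\ge\frac{\delta_0}M\Big(\frac43\Big)^{n_1+\dots+n_{\alpha-1}}. \tag{12}$$

The incumbent survived until round $t_\alpha$, so $q_\alpha(i_*)(2^{n_\alpha-1}-1)<1/4$. With (12), this gives $2^{n_\alpha-1}<1+M/(4\delta_0)\le M/\delta_0$, and so $n_\alpha\le\bar n$. Applying (12) to the final phase bounds the sum of the earlier $n_\alpha$ by $3\bar n$. Thus $\sum_\alpha n_\alpha\le4\bar n$.

By definition, the test $(\iota,i_*,n_\alpha)$ has not fired before round $t_\alpha$. Lemma 3.4(b) gives the bound on $\ell$. ∎

### A.4 Proof of Lemma 3.6

The incumbent uses cap $p$. By (6) and Lemma 3.3(b), except with probability $\delta_0$,
$$(W\zeta)_u^2\lesssim\Lambda^2h_u/p \tag{13}$$
for every phase and every pair that is regular for its incumbent. Assume this and the event of Lemma 3.5.

Fix a phase $\alpha$ and put $n=n_\alpha$. Let $H_t$ refer to the incumbent, and $H_t'$ to the true model with cap $\kappa_n$. Put a round $t$ of this phase into $\mathcal E$ if it is the last one, or if
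$$H_t\ge\min\{\rho/2,\nu\}\qquad\text{or}\qquad H_t'\ge\min\{\kappa_n,\nu\}.$$
By Lemma 3.3(a) and $r\ge\sqrt d$, the number of such rounds is at most
$$1+\bar d\Big(\frac2\rho+\frac n{pr}+2\sqrt d\Big)\lesssim\Lambda\Big(\frac{d+nk\sqrt d}{\rho}+d^{3/2}\Big).$$

Now let $t\notin\mathcal E$ and let $u\in t$ be resolved. Since $H_t'<\min\{\kappa_n,\nu\}$, the pair $u$ is regular for the true model. By the halving rule, at least $\lfloor k/2\rfloor+1$ pairs $v\in t$ have $h_v\ge h_u$. Hence
$$\min\{h_u,p\}\le2H_t/k<p.$$
So $h_u\le2H_t/k<p$. As $H_t<\nu$, the pair $u$ is also regular for the incumbent.

It follows that $\hat f_u-f_u=(W\zeta)_u-(Bf)_u$, where $B$ belongs to the test $(\iota,i_*,n)$ just before the last round of the phase. By (13), $(W\zeta)_u^2\lesssim\Lambda^2H_t/\rho$. Lemmas 3.3(a) and 3.5 now bound the contribution of this phase to the squared error by a constant times
$$\frac{\Lambda^2\bar d}\rho+\Gamma_n\lesssim\frac{\Lambda^3(d+nkr)}\rho.$$
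Sum both bounds over the phases, using $n_\alpha\ge1$ and $\sum_\alpha n_\alpha\le4\bar n$. ∎

### A.5 Proof of Lemma 3.7

By a Chernoff bound, an estimator with rate $\rho$ plays $O(\rho T+\Lambda)$ times, except with probability $\delta_0$. There are at most $KT$ estimators. So this bound and Lemma 3.6 hold for all of them with probability at least $1-9KT\delta_0\ge1-\delta/2$.

Call level $m$ *inaccurate* in round $t$ if it is completed and one of its estimates is off by more than $\Delta_m/2$. Suppose levels $0,\dots,m-1$ are completed and accurate. By induction, the set $\mathcal A$ they leave contains an optimal action, and all its actions have gap at most $4\Delta_m$. Indeed, an accurate level with threshold $\Delta$ keeps an optimal action and removes every action with gap above $2\Delta$.

Charge each round to the first level that plays or is inaccurate. A round charged to level $m$ has regret at most $4\Delta_m$. An uncharged round has regret at most $2\varepsilon$. By Lemma 3.6, one estimator of level $m$ accounts for regret at most a constant times
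$$\Delta_m\Big(\rho_mT+\Lambda+\frac D{\rho_m}+\bar n\Lambda d^{3/2}+\frac D{\rho_m\Delta_m^2}\Big)\lesssim\varepsilon T+\frac D\varepsilon+\bar n\Lambda d^{3/2}.$$
Here we used $\rho_m\Delta_m=\varepsilon$ and $\Delta_m\le 1$. There are $O(\Lambda^2)$ estimators, and $\frac12\sqrt{D/T}\le\varepsilon\le\sqrt{D/T}$. ∎

### A.6 Proof of Theorem 3.2

We have $\bar n\lesssim\log M+\Lambda$. If $\log M\le\sqrt d$, then $r\lesssim\Lambda\sqrt d$ and $D=\widetilde O\big((d+K\sqrt d)\log M\big)$. Lemmas 3.7 and C.1 then give the claim.

If $\log M>\sqrt d$, then $d+\log M\le2\sqrt d\log M$, and the claim follows from (2). ∎

## B Proofs of Section 4

Draw $i_*$ uniformly from $[J]$ and, independently, $\theta_*\sim\mathcal N(0,\sigma^2I)$. Put $F_t=\langle z_t^{i_*},\theta_*\rangle$. The regret of round $t$ is $F_t^+-F_t\mathbf 1\{a_t=i_*\}$, which lies in $[0,|F_t|]$.

**From the prior to a bounded instance.** Each construction below has $\sigma^2\le Jd/T$ and $\mathbb EF_t^2\le\sigma^2$. By Markov's inequality, $\mathbb P(\|\theta_*\|>1)\le\sigma^2d\le1/C$. By Cauchy–Schwarz, this event contributes at most $\sigma T/\sqrt C$ to the expected regret. It therefore suffices to show that the expected regret under the prior is $\gtrsim\sigma T$. For large $C$, some fixed $(i_*,\theta_*)$ with $\|\theta_*\|\le1$ then has regret of the same order.

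**Change of measure.** Let $P_0$ be the law of the observations when $\theta_*=0$. Let $P_i$ be their law given $i_*=i$, with $\theta_*$ integrated out. Contexts and actions will depend on $(i_*,\theta_*)$ only through past observations. So under $P_i$ the posterior before round $t$ is $\mathcal N(\mu_t^i,\Sigma_t^i)$, where
$$\Sigma_t^i=\Big(\sigma^{-2}I+\sum_{s<t:\,a_s=i}z_s^iz_s^{i\top}\Big)^{-1},\qquad\mu_t^i=\Sigma_t^i\sum_{s<t:\,a_s=i}y_sz_s^i.$$
The conditional law of the reward of action $i$ is then $\mathcal N(\langle z_t^i,\mu_t^i\rangle,1+v_t^i)$, with $v_t^i=z_t^{i\top}\Sigma_t^iz_t^i\le\sigma^2$.

Let $N=\lceil8T/J\rceil\le9T/J$. Let $\mathcal U_i$ be the event that action $i$ is played fewer than $N$ times. Let $I_t^i$ indicate that round $t$ is among the first $N$ plays of $i$. Let $\mathrm{KL}_i$ be the divergence $\mathrm{KL}(P_0\|P_i)$ for the process stopped at the $N$-th play of $i$; this stopped process determines $\mathcal U_i$. The chain rule and the bound $\mathrm{KL}(\mathcal N(0,1)\|\mathcal N(\mu,1+v))\le\mu^2/2+v^2/4$ give
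$$\mathrm{KL}_i\le\frac12\,\mathbb E_0\sum_tI_t^i\langle z_t^i,\mu_t^i\rangle^2+\frac{N\sigma^4}4. \tag{14}$$
At most $J/8$ actions can be played $N$ times, so the average of $P_0(\mathcal U_i)$ over $i\in[J]$ is at least $7/8$. By Pinsker's inequality,
$$\max_i\mathrm{KL}_i\le\tfrac1{32}\quad\Longrightarrow\quad\mathbb P(\mathcal U_{i_*})\ge\tfrac34. \tag{15}$$

### B.1 Proof of Theorem 4.1(a)

Let $z_t^1=\dots=z_t^J=z_t$, where the $z_t$ are i.i.d. uniform on $\{\pm d^{-1/2}\}^d$. Then $F_t\sim\mathcal N(0,\sigma^2)$. We prove the two terms of the bound separately and take the larger.

**The term $\sqrt{dT}$.** Take $\sigma^2=d/T$. Help the learner by revealing $i_*$, and by showing it the reward of action $i_*$ after every round. Let $\Sigma_t$ be the resulting posterior covariance, and put $v_t=z_t^\top\Sigma_tz_t$. Since $\operatorname{tr}\Sigma_t^{-1}\le d/\sigma^2+T=2d/\sigma^2$, we have $\mathbb Ev_t=\mathbb E\operatorname{tr}\Sigma_t/d\ge\sigma^2/2$.

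Given the contexts, the posterior mean of $F_t$ is a centered Gaussian with variance $\sigma^2-v_t$. The learner's expected reward is at most the expected positive part of this mean. So the expected regret of each round is at least
$$\frac{\mathbb E\big[\sigma-\sqrt{\sigma^2-v_t}\,\big]}{\sqrt{2\pi}}\ge\frac{\mathbb Ev_t}{2\sigma\sqrt{2\pi}}\gtrsim\sigma.$$

**The term $\sqrt{JT}\,(d/\log J)^{1/4}$.** We may assume $J\ge180^2$, since otherwise this term is $O(\sqrt{dT})$. Take $\sigma^2=\sqrt{d/\log J}\,/(14N)$.

Fix $i$ and let $\xi_t=\sum_{s<t}I_s^iy_sz_s$. Under $P_0$ this is a martingale with $\mathbb E_0\|\xi_t\|^2\le N$. Doob's inequality gives $\mathbb E_0\max_t\|\xi_t\|^2\le4N$. Whenever $I_t^i=1$, we have $\|\mu_t^i\|\le\sigma^2\|\xi_t\|$.

Put $\gamma_t=\sqrt d\,\langle z_t,\mu_t^i\rangle/\|\mu_t^i\|$, with $\gamma_t=0$ if $\mu_t^i=0$. Given the rounds before $t$, Hoeffding's inequality gives $P_0(\gamma_t^2>s)\le2e^{-s/2}$. So $(\gamma_t^2-2\log J)^+$ has conditional mean at most $4/J$. Since $I_t^i\gamma_t^2\le2I_t^i\log J+(\gamma_t^2-2\log J)^+$,
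$$\mathbb E_0\sum_tI_t^i\langle z_t,\mu_t^i\rangle^2\le\frac{\sigma^4}d\Big(8N^2\log J+\frac{4TN}J\Big)\le\frac{9\sigma^4N^2\log J}d=\frac9{196}.$$
Also $N\ge d$ gives $N\sigma^4/4\le1/196$. By (14), $\mathrm{KL}_i\le1/32$, and so (15) applies.

By Cauchy–Schwarz,
$$\mathcal R(T)\ge\sum_tF_t^+\mathbf 1\{a_t\ne i_*\}\ge\mathbf 1\{\mathcal U_{i_*}\}\sum_tF_t^+-\Big(N\sum_tF_t^2\Big)^{1/2}.$$
The event $\{F_t\ge\sigma/4\}$ has probability at least $0.4$, so its intersection with $\mathcal U_{i_*}$ has probability at least $0.15$. Therefore
$$\mathbb E\,\mathcal R(T)\ge\frac{\sigma T}{30}-\frac{3\sigma T}{\sqrt J}\ge\frac{\sigma T}{60}\gtrsim\sqrt{JT}\,(d/\log J)^{1/4}.\qquad∎$$

### B.2 Proof of Theorem 4.1(b)

Take $\sigma^2=(d-1)/N$. For each $i$, the environment chooses $z_t^i$ to be a unit vector orthogonal to $\mu_t^i$ in the span of two leading eigenvectors of $\Sigma_t^i$. This rule uses only past observations.

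The first term of (14) now vanishes, and so
$$\mathrm{KL}_i\le\frac{d^2}{4N}\le\frac{Jd^2}{32T}\le\frac1{32}.$$
By (15), $\mathbb P(\mathcal U_{i_*})\ge3/4$.

On $\mathcal U_i$, the matrix $\sum_{s<t:\,a_s=i}z_s^iz_s^{i\top}$ has trace below $N$. Its second smallest eigenvalue is therefore at most $N/(d-1)=\sigma^{-2}$. By the choice of $z_t^i$, this gives $v_t^i\ge\sigma^2/2$ for every $t$.

Given $i_*$, the history and $a_t$, the variable $F_t$ is $\mathcal N(0,v_t^{i_*})$. The learner thus earns zero in expectation, while the best action earns $\sqrt{v_t^{i_*}/(2\pi)}$. Hence
$$\mathbb E\,\mathcal R(T)\ge\frac34\cdot\frac{\sigma T}{2\sqrt\pi}\gtrsim\sqrt{JdT}.\qquad∎$$

## C Auxiliary Tools

**Lemma C.1 (Bounded noise).** *Let $\eta$ be zero-mean and $R$-sub-Gaussian. Put $\beta=\delta/(2T)$ and $\bar R=R\sqrt{2\log(2/\beta)}$. Then $\eta$ can be coupled with a zero-mean $\eta'$ such that $|\eta'|\le\bar R$ and $\mathbb P(\eta\ne\eta')\le\beta$.*

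*Proof.* We have $\mathbb P(|\eta|>\bar R)\le\beta$. Using auxiliary randomness, choose an event $E\supseteq\{|\eta|>\bar R\}$ of probability exactly $\beta$. By Jensen's inequality, $\exp(s\,\mathbb E[\eta\mid E])\le e^{s^2R^2/2}/\beta$ for all real $s$. Optimizing over $s$ gives $|\mathbb E[\eta\mid E]|\le\bar R$. Let $\eta'=\mathbb E[\eta\mid E]$ on $E$, and $\eta'=\eta$ elsewhere. ∎

Apply this to the noise distribution in every round. The resulting environment has bounded rewards and the same means, and it is oblivious if the original one is. The two runs coincide with probability at least $1-\delta/2$.

**Lemma C.2 (Freedman, 1975).** *Let $X_t$ be martingale differences with $|X_t|\le\beta$, whose conditional variances sum to at most $v$ almost surely. With probability at least $1-2e^{-w}$, we have $|\sum_tX_t|\le\sqrt{2vw}+\frac23\beta w$.*

**Lemma C.3 (Giné, Latała & Zinn, 2000).** *Let $\zeta_1,\dots,\zeta_T$ be independent. For $s\ne t$, let $\psi_{st}(z,z')=\psi_{ts}(z',z)$ be bounded kernels with $\mathbb E\,\psi_{st}(z,\zeta_t)=0$ for all $z$. Put*
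$$\mathsf A=\max_{s\ne t}\|\psi_{st}\|_\infty,\qquad\mathsf B^2=\max_s\sup_z\sum_{t\ne s}\mathbb E\,\psi_{st}(z,\zeta_t)^2,\qquad\mathsf C^2=\sum_{s<t}\mathbb E\,\psi_{st}(\zeta_s,\zeta_t)^2,$$
*with suprema over the supports of the variables. There is a universal $C$ such that, for every $w\ge1$, with probability at least $1-Ce^{-w}$,*
$$\Big|\sum_{s<t}\psi_{st}(\zeta_s,\zeta_t)\Big|\le C\big(\mathsf Cw+\mathsf Bw^{3/2}+\mathsf Aw^2\big).$$

This is their Theorem 3.3 combined with the decoupling inequality of de la Peña & Montgomery-Smith (1995). Their fourth parameter, an $L^2\to L^2$ norm, is at most $\mathsf C$ up to a constant by Cauchy–Schwarz, and is absorbed in the first term.
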